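# Lossless LMI Multipliers for Input-Constrained Model Predictive Control: One Actuator or Four Decision Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of multi-model model predictive control (MPC) can be tested with static multipliers and linear matrix inequalities (LMIs). Larger multiplier families give less conservative tests, and we determine when this improvement can be completed. A plant-independent family is called lossless if it certifies every strict quadratic dissipation inequality that the true controller satisfies. For bounded polytopic input constraints containing the origin, we construct lossless LMI families when there is one actuator, with any horizon, or at most four decision variables. For all other dimensions there are box-constrained controllers for which every LMI family, of any size, fails on some robustly stable loop. With one actuator and box constraints, our family has size exponential in the horizon. Using a recent rank bound, we show that for some controllers with one-sided boxes exponential size is needed even to bound the gain within a fixed factor. A first-order example shows that the existing box-constraint multipliers can demand an arbitrarily large input weight where the new ones demand none.

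**Keywords:** model predictive control, robust stability, unstructured uncertainty, multipliers, semidefinite representability

## 1 Introduction

Input-constrained MPC solves a quadratic program at every sampling time and applies the first move of the solution. The optimality conditions of this program give quadratic constraints, which can replace the controller in a stability test. Primbs (2001) used them in an S-procedure, and Korda and Jones (2017) in sum-of-squares programs. Heath and Wills (2007) and Heath and Li (2010) derived Zames–Falb multipliers for the quadratic program.

Petsagkourakis, Heath and Theodoropoulos (2018), hereafter PHT, extended the integral quadratic constraint (IQC) approach to multi-model MPC of piecewise affine systems. They gave three increasingly rich choices of static multipliers: single parametrization, conic combination and box-constraint multipliers. For a tubular reactor, the smallest certified input weight fell from 0.70 to 0.25 and then to 0.01. This raises the question of whether some final LMI family loses nothing about the controller.

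The closest work concerns componentwise nonlinearities. Noori et al. (2024) described all quadratic constraints of the repeated ReLU by copositivity conditions, which are LMIs up to order four. Biertümpfel et al. (2025) and Kharitenko (2026) gave copositive descriptions for sector-bounded and monotone nonlinearities. Johansson and Taghavian (2024) noted exactness up to state dimension four in the design of MPC terminal costs. Hu and Lin (2002) characterized invariant ellipsoids exactly for a single saturating input.

These results do not settle the question for MPC, for two reasons. The planned moves are coupled, but only the first reaches the plant. Moreover, a dissipation inequality needs only those multipliers that are concave in the applied move. A lossless LMI family may therefore exist even when the set of all quadratic constraints has no LMI description.

### 1.1 Contributions

Let $m$ be the number of actuators and $N$ the number of decision variables.

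1. Lossless LMI families are constructed for $m=1$ and for $N\le4$, for any number of states and sub-models (Theorems 1 and 2).
2. For every other pair $(m,N)$, some box-constrained controller has no lossless LMI family (Theorem 3). For the box $[0,1]^N$ this holds for every entrywise positive Hessian. For $[-1,1]^N$ we give examples whenever $m\ge5$, or $m\ge2$ and $N\ge20$.
3. For $m=1$ and box constraints, size $O(N3^N)$ suffices. For suitable Hessians and the box $[0,1]^N$, size $e^{\Omega(N)}$ is necessary for any fixed approximation factor (Theorem 4).
4. The conservatism of the PHT multipliers is unbounded already for a first-order plant (Proposition 1).

The second result uses theorems of Hildebrand (2012) and Bodirsky, Kummer and Thom (2022). The lower bound in the third uses a preprint of Pelleriti and Pokutta (2026).

### 1.2 Assumptions

(i) Only the inputs are constrained, to a bounded polytope containing the origin. (ii) There is no algebraic loop around the controller. (iii) As in PHT, storage functions are quadratic, possibly depending on the sub-model, and switching is arbitrary. (iv) A multiplier family may depend on the Hessian and the constraints, but not otherwise on the plant.

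Losslessness is relative to (iii). It does not mean that every stable loop is certified.

### 1.3 Structure of the paper

Section 2 gives notation. Sections 3 and 4 describe the controller and the stability test. Lossless multipliers are constructed in Section 5, and the lower bounds are proved in Sections 6 and 7. Section 8 contains an application and Section 9 concludes.

## 2 Notations

Quadratic forms are identified with symmetric matrices, and $|\cdot|$ is the Euclidean norm. Inequalities between vectors are entrywise. The map $\sigma_\beta$ clips each entry to $[-\beta,\beta]$.

A *shadow* (spectrahedral shadow) is a linear image of the solution set of a finite LMI. Shadows are preserved by linear images and preimages, finite intersections, finite sums and closure (for closure, see Gouveia and Netzer, 2011). The cone $\mathrm{COP}_n$ consists of the forms that are nonnegative on $\mathbb R^n_+$.

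We use the following form of Finsler's lemma, which follows from compactness of the unit sphere.

**(F)** Let $C$ be a closed cone, and let $q$ and $p\succeq0$ be quadratic forms. If $q>0$ at the nonzero points of $C$ where $p=0$, then $q+\tau p>0$ on $C\setminus\{0\}$ for large $\tau$.

## 3 Model predictive control

The controller of one sub-model is

$$\phi(f)=\arg\min_{U\in\mathcal U}\ \tfrac12U^\top HU-U^\top f,\qquad \mathcal U=\{U\in\mathbb R^N:LU\le b\},\tag{1}$$

where $H\succ0$, $b\ge0$ and $\mathcal U$ is bounded. A *box* is a product of intervals that contain zero, possibly as an endpoint, as in PHT. We write $U=(u,\tilde u)$, where $u=EU\in\mathbb R^m$ is the applied move, and $\nu=f-HU$.

At the optimum $U^\top\nu\ge0$, and for a box $U_k\nu_k\ge0$ for each $k$. In particular $|U|\le\kappa|f|$ with $\kappa=\|H^{-1}\|$.

Quadratic constraints are unaffected by scaling. For $\beta\ge0$, let $\phi_\beta$ be the controller with constraint set $\beta\mathcal U$, and put

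$$S=\{(f,E\phi_\beta(f)):f\in\mathbb R^N,\ \beta\ge0\},\qquad S_F=\{(\xi,u):(F\xi,u)\in S\}$$

for a matrix $F$. The next lemma is the homogeneous form of explicit MPC (Bemporad et al., 2002).

**Lemma 1.** The half-space of points $\zeta=(f,\beta)$ with $\beta\ge0$ is a finite union of cones $R_j=\{\zeta:G_j\zeta\ge0\}$, on each of which $E\phi_\beta(f)=K_j\zeta$ for a matrix $K_j$. The set $S_F$ is the closure of the set of positive multiples of the points $(\xi,E\phi(F\xi))$.

*Proof.* Fix a set of rows of $L$. Consider the triples $(f,\beta,U)$ with $\beta\ge0$ and $LU\le\beta b$, with equality in these rows, and with $\nu$ a nonnegative combination of these rows. They form a polyhedral cone. By the KKT conditions, the union of these cones is the graph of $(f,\beta)\mapsto\phi_\beta(f)$. A convex cone that is the graph of a function is the graph of a linear function on its domain. This gives the first claim and shows that $S$ is closed.

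The second claim follows because $\phi_\beta(f)=\beta\phi(f/\beta)$ for $\beta>0$, and $\phi_\beta(f)\to0=\phi_0(f)$ as $\beta\to0$. ∎

## 4 Dissipation inequality

### 4.1 Lossless multipliers

Let $\xi=(x,w,d)$ collect the state (including any observer), the output of the uncertainty and the disturbance. In sub-model $i$ we have $f=F_i\xi$. The next state $x^+$, the uncertainty input $z$ and the performance output $e$ are linear in $(\xi,u)$. The uncertainty $w=\Delta(z)$ is causal with gain at most one.

For $P_i\succeq0$ and $\lambda\ge0$, a transition from sub-model $i$ to sub-model $j$ gives the form

$$\Theta(\xi,u)=x^\top P_ix-(x^+)^\top P_jx^++\lambda(|w|^2-|z|^2)+\gamma^2|d|^2-|e|^2.\tag{2}$$

It satisfies $\Theta(0,u)\le0$, that is, it is concave in $u$. Dropping the indices, the strict dissipation inequality for the true controller is

$$\Theta(\xi,E\phi(F\xi))\ge\varepsilon|\xi|^2\quad\text{for all }\xi\text{ and some }\varepsilon>0.\tag{3}$$

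If (3) holds for all transitions of a well-posed loop, summation over time bounds the gain from $d$ to $e$ by $\gamma$. By Lemma 1 and the bound $|u|\le\kappa|F\xi|$, condition (3) is equivalent to $\Theta>0$ on $S_F\setminus\{0\}$.

A *multiplier* is a form $M(f,U)$ with $M(f,\phi(f))\ge0$ for all $f$. It proves (3) if

$$\Theta(\xi,EU)-M(F\xi,U)\ \text{ is positive definite in }(\xi,U).\tag{4}$$

The tests of PHT have this form with $M=U^\top\Lambda\nu$, where $\Lambda\succeq0$ is scalar or diagonal.

An *LMI family of size $R$* is a set of multipliers $\mathcal L=\{M(\chi):\mathcal A(\chi)\succeq0\}$. Here $M$ and $\mathcal A$ are linear in a finite vector $\chi$, and $\mathcal A$ has order $R$. Affine descriptions can be homogenized, so they are covered as well.

The family is *lossless* if, for every $F$ and every form $\Theta$ concave in $u$, (3) implies (4) for some $M\in\mathcal L$.

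### 4.2 Concave multipliers

Losslessness is governed by the closed convex cone

$$\mathcal M=\{\Pi(f,u):\ \Pi\ge0\text{ on }S,\ \ \Pi_{uu}\preceq0\}.$$

**Lemma 2.** If $\Theta$ is concave in $u$ and satisfies (3), there is $\Pi\in\mathcal M$ such that $\Theta(\xi,u)-\Pi(F\xi,u)$ is positive definite. Consequently the multipliers

$$\Pi(f,EU)+\lambda_0U^\top\nu,\qquad\Pi\in\mathcal M,\ \lambda_0\ge0,\tag{5}$$

form a lossless family.

*Proof.* For small $\eta>0$, the form $\Theta'=\Theta-\eta(|\xi|^2+|u|^2)$ is positive on $S_F\setminus\{0\}$. By (F), for large $\tau$ the form

$$\Theta'(\xi,u)+\tau|f-F\xi|^2$$

is positive at every nonzero $(\xi,f,u)$ with $(f,u)\in S$. Taking $(f,u)=0$ shows that it is strictly convex in $\xi$. Its minimum over $\xi$ is therefore a quadratic form $\Pi(f,u)$, which is nonnegative on $S$.

By construction $\Pi(F\xi,u)\le\Theta'(\xi,u)$. Taking $\xi=0$ gives $\Pi_{uu}\preceq0$, and the first claim follows.

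With the multiplier (5), the form in (4) is at least $\eta|\xi|^2+\lambda_0(U^\top HU-U^\top F\xi)$. This is positive definite for small $\lambda_0>0$. ∎

Conversely, a missing multiplier can be turned into a loop on which the test fails.

**Lemma 3.** Suppose that $\mathcal M$ is not a shadow. For every LMI family $\mathcal L$ there is a stable plant, with one sub-model and $N$ states, such that:

- (3) holds for some $P,\lambda,\gamma$, so the loop is robustly stable;
- (4) fails for all $P\succeq0$, $\lambda\ge0$, $\gamma$ and $M\in\mathcal L$.

*Proof.* Let $\widehat{\mathcal L}$ consist of the forms $\Pi$ with $\Pi_{uu}\preceq0$ such that $\Pi(f,EU)-M(f,U)\succeq0$ for some $M\in\mathcal L$. Its closure is a shadow contained in $\mathcal M$, so it misses some element of $\mathcal M$.

Add $\eta((\kappa^2+1)|f|^2-|u|^2)$ to this element, with $\eta>0$ small. We obtain $\Pi\notin\widehat{\mathcal L}$ with $\Pi_{uu}\prec0$ and $\Pi\ge\eta|f|^2$ on $S$. Completing the square gives

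$$\Pi(f,u)=f^\top Qf-|Cf+Du|^2,\qquad Q\succ0.\tag{6}$$

Consider the plant

$$x^+=Q^{-1/2}(w+d),\qquad f=e=x,\qquad z=Cx+Du.\tag{7}$$

With the true controller, $|z|^2\le\rho\,x^\top Qx$ for some $0<\rho<1$. Take $\rho<\theta<1$ and $P=\lambda\theta Q$. Then

$$\Theta\ge\lambda\big[(\theta-\rho)x^\top Qx+|w|^2-\theta|w+d|^2\big]+\gamma^2|d|^2-|x|^2.$$

Choosing first $\lambda$ and then $\gamma$ large gives (3).

Now suppose that (4) holds with $M\in\mathcal L$ and some $P,\lambda,\gamma$. Setting $x=0$, $d=0$ and $U=0$ gives $\lambda Q\succ P$, so $\lambda>0$. Setting $w=d=0$ gives

$$M(x,U)\le x^\top Px-\lambda|z|^2\le\lambda\Pi(x,EU).$$

Thus $\Pi\in\widehat{\mathcal L}$, a contradiction. ∎

**Remark.** The plant (7) also defeats dynamic multipliers $\mathbf M(e^{\mathrm j\omega})$ whose frequency averages lie in $\mathcal L$. With the constant scaling $\lambda$ for $\Delta$, the frequency-domain IQC test reads $\mathbf M(e^{\mathrm j\omega})\prec\lambda\Pi$, because $|w|^2=x^*Qx$ at each frequency. Averaging again gives $\Pi\in\widehat{\mathcal L}$. If $\mathcal L$ contains the box-constraint multipliers, this covers scalar and diagonal Zames–Falb multipliers of every order.

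## 5 Lossless multipliers for model predictive control

### 5.1 Single actuator

Since $(f,0)\in S$ for all $f$, every $\Pi\in\mathcal M$ is convex in $f$. By homogeneity it remains to check $\Pi$ where $|u|=1$. With one actuator this leaves two values of $u$, and hence finitely many convex programs.

**Theorem 1.** Let $m=1$. Call $(j,s)$, with $s=\pm1$, admissible if $K_j\zeta=s$ for some $\zeta\in R_j$. Then $\Pi\in\mathcal M$ if and only if $\Pi_{ff}\succeq0$, $\Pi_{uu}\le0$, and for each admissible pair there is a vector $\mu_{js}\ge0$ such that

$$\Pi(f,K_j\zeta)-s\,(K_j\zeta)\,\mu_{js}^\top G_j\zeta\ge0\qquad\text{for all }\zeta=(f,\beta)\in\mathbb R^{N+1}.\tag{8}$$

Hence (5) is a lossless LMI family. For a box its size is $O(N3^N)$.

*Proof.* Suppose that the conditions hold and $\zeta\in R_j$. If $K_j\zeta=0$, then $\Pi(f,K_j\zeta)\ge0$ because $\Pi_{ff}\succeq0$. Otherwise the same conclusion follows from (8) with $s=\operatorname{sign}K_j\zeta$. Thus $\Pi\in\mathcal M$.

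Conversely, let $\Pi\in\mathcal M$ and let $(j,s)$ be admissible. The program

$$\min_\zeta\{\Pi(f,s):\ K_j\zeta=s,\ G_j\zeta\ge0\}$$

is a feasible convex quadratic program with nonnegative value. Its minimum is attained, and KKT multipliers exist because the constraints are linear. So there is $\mu_{js}\ge0$ with $\Pi(f,s)-\mu_{js}^\top G_j\zeta\ge0$ on the whole hyperplane $K_j\zeta=s$. This is (8) on that hyperplane. Homogeneity and continuity extend it to all $\zeta$.

For a box, declare each variable free, at its upper bound or at its lower bound. This gives $3^N$ cones with at most $2N+1$ inequalities each. ∎

### 5.2 At most four decision variables

The cones $R_j$ can have dimension $N+1$. Concavity removes one dimension, much as in the vertex conditions for full-block multipliers (Scherer, 2001). We then follow Noori et al. in using the theorem of Diananda (1962): for $n\le4$, $\mathrm{COP}_n$ consists of the sums of a positive semidefinite and an entrywise nonnegative matrix.

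**Theorem 2.** If $N\le4$, then (5) is a lossless LMI family.

*Proof.* Let $\Pi_{uu}\preceq0$, and fix $f$ and $j$. The values $\beta$ with $(f,\beta)\in R_j$, if any, form a closed interval in $[0,\infty)$. On it, $u=K_j(f,\beta)$ is affine in $\beta$. If the interval is unbounded then $u$ is constant, since $|u|\le\kappa|f|$. In either case the concave function $\Pi(f,u)$ attains its minimum at an endpoint.

It therefore suffices to check $\Pi(f,K_j\zeta)\ge0$ on the boundary of each $R_j$ in $\mathbb R^{N+1}$. By Carathéodory's theorem, this boundary is a finite union of cones with at most $N$ generators each. Thus $\mathcal M$ is described by $\Pi_{uu}\preceq0$ and finitely many copositivity conditions of order at most four. These are LMIs by Diananda's theorem. ∎

For multi-model MPC with $m=1$ or $N\le4$, use one multiplier (5) per transition. The resulting conditions are jointly linear in $P_i$, $\lambda$, $\gamma^2$ and the multiplier variables. They are feasible exactly when (3) can be satisfied for all transitions.

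## 6 Limits of multipliers for box constraints

### 6.1 A copositive obstruction

We use two known results.

- **Bodirsky, Kummer and Thom (2022).** $\mathrm{COP}_5$ is not a shadow.
- **Hildebrand (2012).** Suppose that a matrix generates an extreme ray of $\mathrm{COP}_5$ and is not the sum of a positive semidefinite and a nonnegative matrix. Up to a permutation and a positive diagonal congruence, it equals a matrix $T$ with
$$T_{kk}=1,\qquad T_{k,k+1}=-\cos\theta_k,\qquad T_{k,k+2}=\cos(\theta_k+\theta_{k+1})$$
for some angles $\theta_k$, with indices modulo 5. The case $\theta=0$ is the Horn matrix.

The first result does not apply directly, since $S$ contains whole subspaces, on which multipliers must be semidefinite. To allow for these, let

$$\Omega=\mathbb R^5_+\cup(-\mathbb R^5_+)\cup\{x_4=x_5=0\}\cup\{x_1=x_2=x_3=0\},$$

and let $\mathcal C$ be the cone of forms that are nonnegative on $\Omega$.

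**Lemma 4.** No shadow $\mathcal K$ satisfies $\mathcal C\subseteq\mathcal K\subseteq\mathrm{COP}_5$.

*Proof.* The leading $3\times3$ block of $T$ is the Gram matrix of the planar vectors $1$, $-e^{\mathrm j\theta_1}$ and $e^{\mathrm j(\theta_1+\theta_2)}$. Its trailing $2\times2$ block is also positive semidefinite. So each extreme ray in Hildebrand's theorem lies in a permuted copy of $\mathcal C$. The positive semidefinite matrices lie in $\mathcal C$ as well.

The cone $\mathrm{COP}_5$ is generated by its extreme rays. It is therefore the sum of the cone of nonnegative matrices and the permuted copies of $\mathcal C$. The same then holds with $\mathcal K$ in place of $\mathcal C$, which would make $\mathrm{COP}_5$ a shadow. ∎

The forms in $\mathcal C$ must now be extended to multipliers that are concave in $u$. This is the purpose of the form $W$ below.

**Lemma 5.** Suppose that there are linear maps $F,K,X$ and a form $W(\xi,u)$ such that:

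- (a) $W\ge0$ on $S_F$, $W(\xi,K\xi)=0$ for all $\xi$, and $W_{uu}\prec0$;
- (b) the set $Z=\{\xi:(\xi,K\xi)\in S_F\}$ satisfies $\mathbb R^5_+\subseteq X(Z)\subseteq\Omega$.

Then $\mathcal M$ is not a shadow.

*Proof.* Suppose that it is. Let $\mathcal R$ be the set of forms $q$ such that $q(\xi)-\Pi(F\xi,K\xi)\succeq0$ for some $\Pi\in\mathcal M$. Then $\mathcal K=\{h:h\circ X\in\overline{\mathcal R}\}$ is a shadow. Forms in $\overline{\mathcal R}$ are nonnegative on $Z$, so $\mathcal K\subseteq\mathrm{COP}_5$.

Let $h\in\mathcal C$ and $\eta>0$. The form $q(\xi)=h(X\xi)+\eta|\xi|^2$ is positive on $Z\setminus\{0\}$. By (F), $q+\tau|u-K\xi|^2$ is positive on $S_F\setminus\{0\}$ for some $\tau$. For large $\tau'$, the form

$$\Theta=q+\tau|u-K\xi|^2+\tau'W$$

is concave in $u$ and is still positive there. Lemma 2 gives $\Pi\in\mathcal M$ with

$$\Pi(F\xi,K\xi)\le\Theta(\xi,K\xi)=q(\xi).$$

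Hence $q\in\mathcal R$, and letting $\eta\to0$ gives $h\in\mathcal K$. This contradicts Lemma 4. ∎

### 6.2 Controllers without lossless LMI multipliers

**Theorem 3.** In each of the following cases $\mathcal M$ is not a shadow, so every LMI family fails on a robustly stable loop as in Lemma 3.

1. $\mathcal U=[0,1]^N$, $m\ge2$, $N\ge5$, and $H\succ0$ is any matrix with $H_{jk}>0$ for $j\le2<k$.
2. $\mathcal U=[-1,1]^N$, $m\ge5$ and $H=I$.
3. $\mathcal U=[-1,1]^N$, $m\ge2$, $N\ge20$, and $H$ is the matrix constructed below.

*Proof.* Suppose that we increase $m$, or append decoupled decision variables. The original cone $\mathcal M$ is then a linear section of the new one, consisting of the forms that ignore the new coordinates. So we may take $m=2$ in case 1, $m=N=5$ in case 2, and $(m,N)=(2,20)$ in case 3. In each case we verify the hypotheses of Lemma 5.

*Case 1.* Partition $H$ according to $U=(u,\tilde u)$ into blocks $H^{11},H^{12},H^{21},H^{22}$. The block $H^{12}$ is entrywise positive. For $\xi=(p,a)\in\mathbb R^{N-2}\times\mathbb R^2$, set

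$$F\xi=(H^{11}a,\ H^{21}a-p),\qquad K\xi=a,\qquad X\xi=(p_1,p_2,p_3,a_1,a_2),$$

and $W=u^\top H^{11}(a-u)$. At $U=\phi_\beta(F\xi)$ we have $U\ge0$ and

$$W=u_1\nu_1+u_2\nu_2+u^\top H^{12}\tilde u.$$

All three terms are nonnegative, so (a) holds.

Let $\xi\in Z$ with $a\ne0$. Then $a=u\ge0$, $\beta>0$ and $W=0$, which forces $\tilde u=0$. The last $N-2$ entries of $\nu$ now equal $-p$. These variables are at their lower bounds, so $p\ge0$. Hence $X(Z)\subseteq\Omega$.

Conversely, if $\xi\ge0$ then $U=(a,0)$ satisfies the KKT conditions for large $\beta$. This proves (b).

*Case 2.* Here $\phi_\beta=\sigma_\beta$. For $\xi\in\mathbb R^5$, put $s=\xi_4+\xi_5$ and

$$K\xi=(s,s,s,s,\xi_4-\xi_5),\qquad F\xi=K\xi+(\xi_1,\xi_2,\xi_3,0,0),\qquad X=I.$$

With $\nu=F\xi-u$, let

$$W=\sum_{k=1}^3\nu_k(u_k-u_4)+\nu_4u_4+\nu_5u_5.$$

On $S_F$, $\nu_k\ne0$ implies $u_k=\beta\operatorname{sign}\nu_k$, and $|u_4|\le\beta$. So every term is nonnegative. Also $W(\xi,K\xi)=0$, and

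$$W(0,u)=-\sum_{k=1}^3(u_k-u_4/2)^2-u_4^2/4-u_5^2.$$

This proves (a).

Every $\xi\ge0$ belongs to $Z$, with $\beta=s$. Now let $\xi\in Z$, with both $(\xi_1,\xi_2,\xi_3)$ and $(\xi_4,\xi_5)$ nonzero. One of the first three entries saturates, so $|s|=\beta\ge|\xi_4-\xi_5|$. Hence $\xi_4\xi_5\ge0$ and $s\ne0$. Each nonzero $\xi_k$ with $k\le3$ has the sign of $s$, because $\sigma_\beta(s+\xi_k)=s$. Thus $\xi\in\pm\mathbb R^5_+$, and (b) holds.

*Case 3.* Let $\xi=(p_1,p_2,p_3,a_1,a_2,t)$, let $X$ delete $t$, and put $p_0=0$. For $i=1,2$, write

$$\frac1{10}\Big(\sum_{k=0}^3\big[\sigma_\beta(t-p_k)-\sigma_\beta(t-p_k-a_i)\big]-\big[\sigma_\beta(t+a_i)-\sigma_\beta(t)\big]\Big)=c^\top\sigma_\beta(g_i).\tag{9}$$

Here $g_i$ lists the nine distinct arguments, which are linear in $\xi$. The vector $c$ has one entry $0.2$ and eight entries $\pm0.1$, so $\|c\|_1=1$ and $|c|^2=0.12$.

The controller has two decoupled groups of variables $(u_i,\tilde u_i)\in\mathbb R\times\mathbb R^9$. Their Hessians and their parts of $F\xi$ are

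$$\begin{bmatrix}1&-c^\top\\-c&I\end{bmatrix}\succ0,\qquad\begin{bmatrix}0\\g_i-0.4\,a_ic\end{bmatrix}.\tag{10}$$

Put $K\xi=0.4(a_1,a_2)$ and $y_i=u_i-0.4a_i$. Optimality in each coordinate gives

$$\tilde u_i=\sigma_\beta(g_i+cy_i),\qquad u_i=\sigma_\beta(c^\top\tilde u_i)=c^\top\tilde u_i,$$

where the last equality uses $\|c\|_1=1$. The slopes of $\sigma_\beta$ lie in $[0,1]$, so

$$y_i=c^\top\sigma_\beta(g_i)-0.4a_i+\theta_iy_i\quad\text{for some }\theta_i\in[0,0.12].\tag{11}$$

Each square bracket in (9) lies between $0$ and $a_i$. Hence $c^\top\sigma_\beta(g_i)-0.4a_i$ lies between $0$ and $-a_i/2$. By (11), $y_i$ lies between $0$ and $-a_i$. Therefore $W=-\sum_iy_i(y_i+a_i)$ satisfies (a).

By (11), $y_i=0$ exactly when the first four brackets in (9) equal $a_i$ and the last is zero. Suppose that this holds with $a_i>0$. The bracket with $k=0$ gives $-\beta<t\le\beta$. The last bracket then gives $t=\beta>0$, and the other three give $p_k\ge0$. Likewise $a_i<0$ gives $t=-\beta<0$ and $p_k\le0$.

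So for $\xi\in Z$, either $a_1=a_2=0$ or all nonzero entries of $X\xi$ have the sign of $t$. Conversely, every point of $\mathbb R^5_+$ is obtained by taking $t=\beta$ large. This proves (b). ∎

Case 1 includes ordinary tracking costs. If a model has an entrywise positive impulse response and prediction matrix $\mathcal T$, its Hessian $rI+\mathcal T^\top\mathcal T$ is entrywise positive.

Theorems 1–3 give the classification.

**Corollary 1.** Let $1\le m\le N$. Every box-constrained controller (1) of these dimensions has a lossless LMI family if and only if $m=1$ or $N\le4$.

The obstruction also applies to plant-dependent LMIs in the storage matrix, whether or not they use multipliers.

**Corollary 2.** Connect a controller from Theorem 3 to the plant

$$x_1^+=0,\qquad x_2^+=(x_1,u),\qquad f=x_1.$$

The set of $P\succeq0$ for which $x^\top Px$ is nonincreasing along all trajectories is not a shadow.

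*Proof.* Restrict to $P=\operatorname{diag}(P_1,P_2)$, and map $P$ to the form $f^\top P_1f-(f,u)^\top P_2(f,u)$. The image lies in $\mathcal M$. It contains the elements of $\mathcal M$ of the form (6), which are dense by the proof of Lemma 3. So its closure is $\mathcal M$, which is not a shadow. ∎

## 7 Size of multipliers for a single actuator

We now show that the exponential size in Theorem 1 cannot be avoided, even approximately. The *psd rank* of a matrix $(\Gamma_{vy})$ is the least order of matrices $X_v,Y_y\succeq0$ with $\Gamma_{vy}=\operatorname{tr}X_vY_y$. Let $d_H$ denote Hamming distance. The following is the factorization form of Main Theorem 2 of Pelleriti and Pokutta (2026), with their distance parameter set to $1/4$.

**(PP)** There is a constant $L_0$ such that, for all large $n$ and $\ell=L_0n$, there are a binary $\ell\times3n$ matrix $A$ with three ones per row and a set $V\subseteq\{0,1\}^\ell$ with these properties:

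- $d_H(v,Ay\bmod2)>\ell/4$ for all $v\in V$ and all binary $y$;
- for each fixed $0<\eta\le1/4$, the matrix with entries $d_H(v,Ay\bmod2)-\eta\ell$ has psd rank $e^{\Omega(\ell)}$.

**Theorem 4.** For every $\alpha\ge1$ there is $c_\alpha>0$ such that, for all large $N$, some controller with $m=1$ and $\mathcal U=[0,1]^N$ has the following property. For every LMI family of size less than $e^{c_\alpha N}$, there is a plant whose true gain from $d$ to $e$ is at most $1$, but for which (4) fails for all $\gamma\le\alpha$.

*Proof.* We build a controller whose first move is nonzero only near encodings of the words $Ay\bmod 2$.

*Step 1: a penalty function.* Let $\pi$ clip to $[0,1]$, and let $\delta(g)=\pi(g)+\pi(-g)=\min(|g|,1)$. For scalars $x,t$ put

$$B(x,t)=2\delta(x)+2\delta(t-x)-\delta(2x-t)-\delta(t).$$

Let $a\le a'$ be the numbers $|x|$ and $|t-x|$ in increasing order. Then $|t|$ and $|2x-t|$ equal $a'\pm a$ in some order. Since $\delta$ is concave on $[0,\infty)$, we get $B\ge2\delta(a)$, where $a=\operatorname{dist}(x,\{0,t\})$. Also $B=0$ when $a=0$.

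For $\xi=(t,x)$ with $x=(y,s,p)\in\mathbb R^{3n}\times\mathbb R^\ell\times\mathbb R^\ell$, define

$$\rho(x)=Ay-s-2p,\qquad\psi(\xi)=\delta(t)-\sum_kB(x_k,t)-\sum_j\delta(\rho_j(x)).$$

Each binary $y$ gives a point $\xi_y=(1,y,Ay\bmod2,\lfloor Ay/2\rfloor)$ with $\psi(\xi_y)=1$.

Suppose that $\psi(\xi)>0$, and round $x$ entrywise to the nearest $t\hat x$ with $\hat x$ binary. The penalties sum to less than $\min(|t|,1)$. So neither the rounding errors nor the residuals are clipped by $\delta$, and

$$2\|x-t\hat x\|_1+\|\rho(x)\|_1<|t|.$$

The coefficients of $\rho$ have modulus at most 2, so $|t\rho_j(\hat x)|<|t|$. Since $\rho_j(\hat x)$ is an integer, it is zero. Hence $\hat s=A\hat y\bmod2$. For $v\in V$ and $\ell\ge4$ this gives

$$|s-tv|\ge|t|(\sqrt\ell-1)/2\ge|t|\sqrt\ell/4.$$

As $\psi\le|t|$, the function $\psi_+=\max(\psi,0)$ satisfies

$$\psi_+(\xi)^2\le16|s-tv|^2/\ell\qquad\text{for all }\xi\text{ and all }v\in V.\tag{12}$$

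*Step 2: the controller and the plants.* Write $\epsilon\psi(\xi)=c^\top\pi(G\xi)$, where $G$ has $O(n)$ rows and $0<\epsilon\le1$ is so small that $|c|^2\le1/2$. Use the Hessian in (10) with this $c$, and let $f=(0,G\xi)$. By appending decoupled variables we can reach any large $N$, with $n$ proportional to $N$.

As in (11), optimality gives $u=\pi(\epsilon\psi+\theta u)$ with $0\le\theta\le1/2$. Therefore

$$\pi(\epsilon\psi)\le u\le2\epsilon\psi_+.\tag{13}$$

For $v\in V$ define the positive definite form

$$Q_v(\xi)=64\epsilon^2|s-tv|^2/\ell+\epsilon'|\xi|^2,$$

where $\epsilon'>0$ satisfies $\alpha^2\epsilon'|\xi_y|^2\le\epsilon^2/2$ for all binary $y$. The memoryless plant $f=(0,GQ_v^{-1/2}d)$, $e=u$ has gain at most 1, by (12) and (13).

*Step 3: factorization.* Suppose that a family of size $R$ certifies gain $\alpha$ for each of these plants, with multipliers $M(\chi_v)$. Let $f_y=(0,G\xi_y)$, $U_y=\phi(f_y)$ and $u_y=EU_y$.

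We use the factorization argument of Gouveia, Parrilo and Thomas (2013). The linear functional $\chi\mapsto M(\chi)(f_y,U_y)$ is nonnegative whenever $\mathcal A(\chi)\succeq0$. Restrict $\chi$ to the span of the feasible cone, and compress $\mathcal A$ to the range of a feasible matrix of maximal rank. The LMI is then strictly feasible. Semidefinite duality gives $Y_y\succeq0$ such that

$$M(\chi_v)(f_y,U_y)=\operatorname{tr}\mathcal A(\chi_v)Y_y\qquad\text{for all }v.$$

By (4), $\alpha^2Q_v(\xi_y)-u_y^2$ is the sum of this term and a positive semidefinite form, depending only on $v$, evaluated at $(\xi_y,U_y)$. The matrix with these entries therefore has psd rank at most $R+O(N)$.

Add $u_y^2-\epsilon^2/2-\alpha^2\epsilon'|\xi_y|^2$ to column $y$. This number is nonnegative because $u_y\ge\epsilon$ by (13), so the psd rank rises by at most one. The entries become

$$\frac{64\alpha^2\epsilon^2}{\ell}\big(d_H(v,Ay\bmod2)-\eta\ell\big),\qquad\eta=\frac1{128\alpha^2}.$$

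By (PP), $R+O(N)\ge e^{\Omega(N)}$. ∎

A lossless family certifies gain 2 for all these plants. With Theorem 1, the worst-case size of a smallest lossless family for one actuator and box constraints is therefore $2^{\Theta(N)}$.

## 8 Application

We compare Theorem 1 with the box-constraint multipliers, using the horizons of both PHT case studies. Consider

$$x^+=ax+u+d,\qquad e=x,\qquad0<a<1,$$

with an exact model and a measured state. The prediction horizon is 3 and the control horizon is 2, with zero input afterwards. The predictions are $y_1=ax+U_1$, $y_2=ay_1+U_2$ and $y_3=ay_2$. With input weight $r\ge0$ and $c=1+a^2$, the cost is

$$\tfrac12\big(y_1^2+cy_2^2+r|U|^2\big).$$

**Proposition 1.** For any box, the multipliers of Theorem 1 certify a finite gain for every $r\ge0$. The multipliers $U^\top\Lambda\nu$, with $\Lambda\succeq0$ diagonal, certify no gain if

$$2\sqrt{1-a^2}\,(c+r)(1+c+r)\le a^3c^2.\tag{14}$$

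*Proof.* Differentiating the cost gives

$$\nu_1=-(y_1+acy_2+rU_1),\qquad\nu_2=-(cy_2+rU_2).$$

At the optimum, $U_2$ is $-acy_1/(c+r)$ clipped to an interval containing zero. Thus $y_2=\theta ay_1$ with $0\le\theta\le1$. Now $U_1\nu_1\ge0$ implies $U_1y_1\le0$, so $y_1^2\le axy_1$. Hence $|x^+|\le a|x|+|d|$, and (3) holds for large $P$ and then large $\gamma$. Theorem 1 gives the first claim.

If (4) holds with a diagonal multiplier, its complexification at $d=0$ gives

$$P(|x|^2-|y_1|^2)-|x|^2-\sum_{k=1}^2\Lambda_{kk}\operatorname{Re}(\bar U_k\nu_k)>0\tag{15}$$

for all nonzero complex $(x,U)$. Put $s=\sqrt{1-a^2}$ and $\rho=ac/(2(c+r))$, and take

$$x=a+\mathrm js,\qquad U_1=s(s-\mathrm ja),\qquad U_2=\rho(-1+\mathrm j).$$

Then $|x|=y_1=1$ and $\operatorname{Re}(\bar U_2\nu_2)=0$, while

$$\operatorname{Re}(\bar U_1\nu_1)=s\big[a^2c\rho-s(1+ac(a-\rho)+r)\big]\ge s\big[a^2c\rho-s(1+c+r)\big].$$

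Under (14) this is nonnegative, which contradicts (15). ∎

For $a=0.99$, condition (14) holds for all $0\le r\le1.2$. As $a\to1$ it eventually holds for any fixed $r$. The smallest weight certified by any of the four PHT tests therefore tends to infinity, while the smallest weight certified by Theorem 1 is zero.

## 9 Conclusions and Future work

Static LMI multipliers for input-constrained MPC can be made lossless, relative to quadratic storage functions, with one actuator or at most four decision variables. For all other dimensions there are box-constrained controllers for which they cannot. The adsorption column of PHT, with $m=1$ and $N=2$, is covered by both constructions. Their tubular reactor, with $m=8$ and $N=16$, has dimensions at which Theorem 3 applies, although we make no claim about its particular Hessians.

Two questions remain open. For symmetric boxes, we have not decided the finitely many cases with $2\le m\le4$ and $5\le N\le19$. Also, Theorem 3 excludes exactness but does not say how quickly the conservatism can decrease with the size of the family when $N$ is fixed.

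## References

- Bemporad, A., Morari, M., Dua, V., Pistikopoulos, E. N. (2002). The explicit linear quadratic regulator for constrained systems. *Automatica* 38.
- Biertümpfel, F., et al. (2025). An exact, finite dimensional representation for full-block, circle criterion multipliers. arXiv:2511.20995.
- Bodirsky, M., Kummer, M., Thom, A. (2022). Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.
- Diananda, P. H. (1962). On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.* 58.
- Gouveia, J., Netzer, T. (2011). Positive polynomials and projections of spectrahedra. *SIAM J. Optim.* 21.
- Gouveia, J., Parrilo, P. A., Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38.
- Heath, W. P., Li, G. (2010). Multipliers for model predictive control with structured input constraints. *Automatica* 46.
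- Heath, W. P., Wills, A. G. (2007). Zames–Falb multipliers for quadratic programming. *IEEE Trans. Automat. Control* 52.
- Hildebrand, R. (2012). The extreme rays of the 5×5 copositive cone. *Linear Algebra Appl.* 437.
- Hu, T., Lin, Z. (2002). Exact characterization of invariant ellipsoids for single input linear systems subject to actuator saturation. *IEEE Trans. Automat. Control* 47.
- Johansson, M., Taghavian, H. (2024). Stable MPC with maximal terminal sets and quadratic terminal costs. arXiv:2406.02760.
- Kharitenko, A. (2026). Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599.
- Korda, M., Jones, C. N. (2017). Stability and performance verification of optimization-based controllers. *Automatica* 78.
- Noori, S. V., Hu, B., Dullerud, G., Seiler, P. (2024). A complete set of quadratic constraints for repeated ReLU and generalizations. arXiv:2407.06888.
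- Pelleriti, N., Pokutta, S. (2026). Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
- Petsagkourakis, P., Heath, W. P., Theodoropoulos, C. (2018). Stability analysis of piecewise affine systems with multi-model model predictive control. arXiv:1808.00307.
- Primbs, J. A. (2001). The analysis of optimization based controllers. *Automatica* 37.
- Scherer, C. W. (2001). LPV control and full block multipliers. *Automatica* 37.
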